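# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS WITHOUT LINEAR INDEPENDENCE: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke proved that, under linear independence and strict complementarity, linearized constraints identify the active set of a nonlinear program if and only if a projected gradient tends to zero. He asked for a second-order theory without linear independence. For $C^1$ data and unshifted linearizations, we show that linear independence can be replaced by a weaker requirement: every linear relation among the active gradients holds locally among the constraint functions. Under the Mangasarian–Fromovitz constraint qualification (MFCQ) this requirement is also necessary. For $C^p$ data we give a condition on the derivatives up to order $p$ under which an explicit tolerance recovers the active set along convergent sequences whose projected gradient tends to zero. It assumes no constraint qualification, and no weaker condition on these derivatives guarantees local identification by any rule. For $p=2$ it is an explicit algebraic condition, strictly weaker than Burke's hypotheses and than the MFCQ with quadratic growth. In a generic smooth family with $q$ parameters it holds with $p=q+1$ at every feasible point of every member, and this order cannot in general be lowered.

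**Key words.** active constraints, linear independence condition, degeneracy, second-order conditions, sufficiency of jets, sequential quadratic programming

**AMS subject classifications.** 90C30, 90C31, 65K05

## 1. Introduction

This paper is about recognizing, after finitely many iterations, which inequalities are active at a limit point of an algorithm for

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_j(x)\le 0\ \ (1\le j\le s),\qquad g_j(x)=0\ \ (j\in E),$$

where $E=\{s+1,\dots,m\}$ and all functions are at least $C^1$ on $\mathbb R^n$. Let $\Omega$ be the feasible set, and for $x\in\Omega$ let $I(x)=\{1\le j\le s: g_j(x)=0\}$.

Burke [5] linearizes the constraints at $x^i$, shifts them by a vector $r^i$, and takes a point $y^i$ in the resulting polyhedron. Suppose that $(x^i,r^i,y^i)\to(\bar x,0,\bar x)$, where $\bar x$ is a stationary point satisfying strict complementarity and the linear independence (LI) condition. His main result [5, Thm. 6.2] says that the linearized constraints active at $y^i$ are eventually those of $I(\bar x)$ if and only if a projected gradient tends to zero. He argues that a first-order theory needs the LI condition, and he calls for a second-order theory that does not.

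Related work follows two lines. The first concerns exact identification. Burke and Moré need neither the LI condition [6] nor, for the strongly active constraints, strict complementarity [7] when $\Omega$ is a polyhedron. Hare and Lewis [14] and Drusvyatskiy and Lewis [10] treat feasible iterates in nonconvex sets. For linearized subproblems, Lewis and Wright [19] and Chen and Huang [8] assume transversality, the analogue of the LI condition. Under the MFCQ alone one obtains only an index set that supports some multiplier [5], [18]. For convex programs, Díaz et al. [9] identify the inactive and the strongly active constraints without strict complementarity.

The second line, that of Facchinei, Fischer, and Kanzow [11] and Oberlin and Wright [20], declares a constraint active when its slack is below a tolerance. It rests on an error bound. Such bounds follow from second-order sufficiency, from noncriticality of a multiplier [15], from quadratic growth with a constraint qualification (cf. [12]), or from analyticity at an isolated solution [11]. These conditions are sufficient for identification but not necessary.

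We obtain necessary and sufficient conditions along both lines.

1. *Exact identification.* When $r^i=0$, Burke's equivalence survives if the LI condition is weakened to *persistent dependence*: linear relations among the active gradients at $\bar x$ hold among the constraint functions near $\bar x$. Under the MFCQ this condition is necessary. Without strict complementarity, the same holds for the strongly active constraints (Theorem 3.2 and Corollary 3.2.1).

2. *Identification with a tolerance.* For $C^p$ data we define *nondegeneracy of order $p$*. Under it, and with no constraint qualification, an explicit tolerance recovers $I(\bar x)$ whenever the projected gradient tends to zero (Theorem 5.1). If it fails, some $C^p$ program with the same derivatives up to order $p$ at $\bar x$ admits no correct rule on any neighborhood of $\bar x$ (Theorem 5.2). Theorem 4.1 makes the condition explicit for $p=2$. This gives the second-order theory sought in [5] under the weakest possible hypothesis on the first two derivatives at $\bar x$.

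3. *Generic families.* In a generic smooth family with $q$ parameters, every feasible point of every member is nondegenerate of order $q+1$, whatever $n$ and $m$ are. This order cannot in general be lowered (Theorem 6.1).

With a tolerance we prove only the implication from a vanishing projected gradient to identification. The optimality in item 2 is relative to hypotheses on derivatives at $\bar x$. It does not subsume structural hypotheses such as partial smoothness.

The use of a slowly vanishing tolerance comes from [11]. Our definition of nondegeneracy is modeled on Kuo's criterion for the sufficiency of jets [17], and the perturbation in Theorem 5.2 adapts that of Bochnak and Łojasiewicz [3]. The idea that almost every extension of a jet is sufficient is Thom's [24].

Section 2 recalls the linearization, and §3 treats exact identification. Sections 4–6 develop the theory of order $p$, and §7 applies it to algorithms. A dimension count is deferred to Appendix A.

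Norms are Euclidean, $P_C$ is the projection onto a closed convex set $C$, and "eventually" means for all large $i$. We write $g=(g_1,\dots,g_m)$, and $g_J$ is the subvector indexed by $J$. The *$p$-jet* of NLP at $\bar x$ consists of the Taylor polynomials of degree $p$ of $f$ and $g$ there.

## 2. The linearization and the projected gradient

Fix $\bar x\in\Omega$ and put $\bar I=I(\bar x)$, $g_0=f$, and $\mathcal L(x,u)=\sum_{j=0}^m u_jg_j(x)$. Derivatives of $\mathcal L$ are taken in $x$. For $A\subset\{1,\dots,s\}$ define the polyhedral cones

$$U(A)=\{u\in\mathbb R^{1+m}: u_j\ge0\ (j\in\{0\}\cup A),\ \ u_j=0\ (j\in\{1,\dots,s\}\setminus A)\},$$

$$K(A)=\{c\in\mathbb R^m: c_j=0\ (j\in A\cup E),\ \ c_j\le0\ (j\in\bar I)\}.$$

A *Fritz John multiplier* at $z\in\Omega$ is a nonzero $u\in U(I(z))$ with $\nabla\mathcal L(z,u)=0$. It is a *Kuhn–Tucker multiplier* if $u_0=1$. The MFCQ says that no Fritz John multiplier has $u_0=0$.

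Let $\ell(x,y)=g(x)+g'(x)(y-x)$. As in [5], set

$$L\Omega(x,r)=\{y:\ell_j(x,y)\le r_j\ (1\le j\le s),\ \ \ell_j(x,y)=r_j\ (j\in E)\}.$$

A triple $(x,r,y)$ is *admissible* if $y\in L\Omega(x,r)$. For such a triple and $\tau\ge0$ let

$$A_\tau(x,r,y)=\{1\le j\le s:\ell_j(x,y)\ge r_j-\tau\}.$$

Let $T$ be the tangent cone to $L\Omega(x,r)$ at $y$, and let $\pi(x,r,y)=\|P_T(-\nabla f(x))\|$. The Moreau decomposition gives

$$\pi(x,r,y)=\min\{\|\nabla\mathcal L(x,u)\|:u\in U(A_0(x,r,y)),\ u_0=1\},\tag{2.1}$$

$$-\nabla f(x)^Td\le\pi(x,r,y)\|d\|\qquad(d\in T).\tag{2.2}$$

An *approach* to $\bar x$ is a sequence of admissible triples $(x^i,r^i,y^i)$, defined for all large $i$, that converges to $(\bar x,0,\bar x)$. Along it we write

$$A^i_\tau=A_\tau(x^i,r^i,y^i),\qquad A^i=A^i_0,\qquad \pi_i=\pi(x^i,r^i,y^i),\qquad \delta_i=\|y^i-x^i\|.$$

LEMMA 2.1. *Consider an approach to $\bar x$.*

(1) *If $0\le\tau_i\to0$, then eventually $A^i\subset A^i_{\tau_i}\subset\bar I$.*

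(2) *If a Kuhn–Tucker multiplier $u$ at $\bar x$ eventually lies in $U(A^i)$, then $\pi_i\to0$.*

*Proof.* For an inequality index $j\notin\bar I$ we have $\ell_j(x^i,y^i)-r^i_j\to g_j(\bar x)<0$, which gives (1). In (2), formula (2.1) gives $\pi_i\le\|\nabla\mathcal L(x^i,u)\|\to0$. □

## 3. Exact identification

In this section the data are $C^1$ and $\bar x$ is a Kuhn–Tucker point. Let $I^+$ be the set of *strongly active* indices, those $j\in\bar I$ for which some Kuhn–Tucker multiplier has $u_j>0$. *Strict complementarity* means $I^+=\bar I$. Under the MFCQ this is the nondegeneracy condition of [5, §3]. Put

$$J=I^+\cup E,\qquad \rho=\operatorname{rank}g_J'(\bar x),\qquad V=\ker g_J'(\bar x).$$

Averaging gives a Kuhn–Tucker multiplier $\bar u$ that is positive on all of $I^+$. In particular $\nabla f(\bar x)\perp V$.

The Kuhn–Tucker multipliers are the dual solutions of the linear program $\min\{\nabla f(\bar x)^Te:g'(\bar x)e\in K(\emptyset)\}$. A solvable linear program has a strictly complementary primal-dual solution, by the Goldman–Tucker theorem. Hence

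$$V_0=\{e\in V:\nabla g_j(\bar x)^Te<0\ \ (j\in\bar I\setminus I^+)\}$$

is a nonempty, relatively open cone in $V$.

THEOREM 3.1. *Let $(x^i,r^i)\to(\bar x,0)$, and consider the condition*

$$\operatorname{rank}\,[\,g_J'(x^i),\ \ g_J(x^i)-r_J^i\,]\le\rho\quad\text{eventually}.\tag{3.1}$$

(1) *If (3.1) holds, then for every choice of $y^i$ that yields an approach to $\bar x$,*

$$I^+\subset A^i\ \text{ eventually}\iff\pi_i\to0.\tag{3.2}$$

(2) *If the MFCQ holds at $\bar x$ and (3.2) holds for every such choice, then (3.1) holds.*

*Proof.* Let $M^i=\{y:\ell_J(x^i,y)=r^i_J\}$ and $V^i=\ker g_J'(x^i)$.

(1) The forward implication is Lemma 2.1(2). For the converse, note that eventually $\operatorname{rank}g_J'(x^i)\ge\rho$. By (3.1) this rank equals $\rho$ and $M^i\neq\emptyset$. Since the rank is constant, $P_{V^i}\to P_V$.

Suppose that $I^+\not\subset A^i$ along a subsequence, so that $y^i\notin M^i$. Let $d^i$ be the unit vector pointing from $y^i$ to $P_{M^i}(y^i)$. Then $d^i\perp V^i$ and

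$$\nabla g_j(x^i)^Td^i=\frac{r_j^i-\ell_j(x^i,y^i)}{\operatorname{dist}(y^i|M^i)}\qquad(j\in J).$$

These numbers are nonnegative, and they vanish for $j\in(A^i\cap I^+)\cup E$. Passing to a further subsequence, let $d^i\to d$. Then $d$ is a unit vector orthogonal to $V$. So $g_J'(\bar x)d$ is nonzero, nonnegative, and zero on $E$, and therefore

$$\nabla f(\bar x)^Td=-\sum_{j\in I^+}\bar u_j\nabla g_j(\bar x)^Td<0.$$

Choose $e\in V_0$ with $\nabla g_j(\bar x)^T(d+e)<0$ for all $j\in\bar I\setminus I^+$. For large $i$ we have $A^i\subset\bar I$, so $d^i+P_{V^i}e$ is tangent to $L\Omega(x^i,r^i)$ at $y^i$. By (2.2), along the subsequence,

$$\liminf\pi_i\ge-\nabla f(\bar x)^Td/\|d+e\|>0.$$

(2) Put $C^i=L\Omega(x^i,r^i)$ and $C=L\Omega(\bar x,0)$. By the MFCQ, $g_E'(\bar x)$ is onto, and the points satisfying all the inequalities strictly are dense in $C$. Correcting such a point with a right inverse of $g_E'(x^i)$ shows that it is a limit of points of $C^i$ (cf. [22]). Also, every cluster point of a sequence of points of $C^i$ lies in $C$. It follows that $P_{C^i}\to P_C$ pointwise.

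For small $e\in V_0\cup\{0\}$, the point $\bar x+e$ lies in $C$, and $-\nabla f(\bar x)$ is normal to $C$ there. Thus

$$y^i(e):=P_{C^i}(\bar x+e-\nabla f(\bar x))\to\bar x+e.$$

The vector $\bar x+e-\nabla f(\bar x)-y^i(e)$ is normal to $C^i$ at $y^i(e)$. Hence $\pi(x^i,r^i,y^i(e))\to0$.

There is an $\eta>0$ such that the conditions

$$i\ge1/\eta,\qquad y\in C^i,\qquad \|y-\bar x\|\le\eta,\qquad \pi(x^i,r^i,y)\le\eta$$

imply $y\in M^i$. Otherwise we could select counterexamples along a subsequence with $\eta\to0$, use $y^i(0)$ at the remaining indices, and contradict (3.2).

Take $e_0=0$ and a basis $e_1,\dots,e_{n-\rho}$ of $V$ consisting of sufficiently small vectors of $V_0$. The points $y^i(e_0),\dots,y^i(e_{n-\rho})$ eventually lie in $M^i$ and are affinely independent. So the linear system defining $M^i$ is consistent and has rank at most $\rho$. This is (3.1). □

When $r^i=0$, requiring (3.1) along every sequence forces the constraint functions themselves to be linearly related.

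DEFINITION 3.1. The *persistent dependence* (PD) condition holds at $\bar x$ if, for every $c\in\mathbb R^J$,

$$\sum_{j\in J}c_j\nabla g_j(\bar x)=0\quad\Longrightarrow\quad\sum_{j\in J}c_jg_j\equiv0\ \text{ near }\bar x.$$

THEOREM 3.2. (1) *If the PD condition holds, then (3.2) holds for every approach to $\bar x$ with $r_J^i\in\operatorname{range}g_J'(\bar x)$.*

(2) *If the MFCQ holds at $\bar x$ and (3.2) holds for every approach with $r^i=0$, then the PD condition holds.*

*Proof.* (1) Take a basis of the left kernel of $g_J'(\bar x)$. Each of its $|J|-\rho$ vectors eventually annihilates $g_J'(x^i)$, $g_J(x^i)$, and $r_J^i$. Hence (3.1) holds.

(2) Applying Theorem 3.1(2) to all sequences $x^i\to\bar x$ shows that $[g_J'(x),\,g_J(x)]$ has rank at most $\rho$ on a neighborhood of $\bar x$. Let $B\subset J$ index a basis of the rows of $g_J'(\bar x)$. Near $\bar x$, the rows indexed by $B$ then span all rows of this augmented matrix.

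Let $h=\sum_Jc_jg_j$ satisfy $\nabla h(\bar x)=0$. For $x$ near $\bar x$ there are numbers $\gamma_j(x)$ with

$$\nabla h(x)=\sum_{j\in B}\gamma_j(x)\nabla g_j(x),\qquad h(x)=\sum_{j\in B}\gamma_j(x)g_j(x).$$

Complete $a=g_B(x)$ to $C^1$ coordinates $(a,b)$, centered at $\bar x$ and ranging over a product of balls. In these coordinates the first identity says that $\nabla_bh=0$ and $\nabla_ah=\gamma$. Thus $h$ depends only on $a$, and the second identity becomes Euler's equation $h(a)=a^T\nabla h(a)$. It follows that $h(ta)/t$ has derivative zero for $0<t\le1$. Therefore

$$h(a)=\lim_{t\downarrow0}h(ta)/t=a^T\nabla h(0)=0.\qquad\square$$

COROLLARY 3.2.1. *Suppose that strict complementarity and the PD condition hold at $\bar x$. Then, for every approach with $r^i=0$, we have $A^i=\bar I$ eventually if and only if $\pi_i\to0$. Under the MFCQ, both hypotheses are necessary for this conclusion.*

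*Proof.* In view of Lemma 2.1 and Theorem 3.2, only the necessity of $I^+=\bar I$ remains. For $e\in V_0$, the approach $(\bar x,0,\bar x+e/i)$ eventually has $\pi_i=0$ and $A^i=I^+$. □

*Remarks.* (1) Under the LI condition the PD condition is vacuous and $g_J'(\bar x)$ is onto. So Theorem 3.2(1) contains [5, Thm. 6.2]. For affine constraints it gives the polyhedral characterizations of [6], [7]. It also covers nonlinear dependent systems, such as the four constraints $\pm h_1\pm h_2\le h_3$, where the $h_k$ vanish at $\bar x$ and have independent gradients.

(2) Under the PD condition, the constraints in $J$ say locally that $g_B(x)$ lies in a polyhedral cone. The sufficiency in Corollary 3.2.1 is therefore close to the transversal case treated in [19]. The necessity shows that, under the MFCQ, there are no other examples.

(3) Assume the MFCQ and take $x^i=\bar x$ in Theorem 3.1(2). Then (3.2) can hold for *all* shifts only if $g_J'(\bar x)$ is onto. The need for the LI condition in [5] thus comes from allowing arbitrary shifts.

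*Example.* Constant rank cannot replace the PD condition. Minimize $-x$ subject to $x\le0$ and $x+x^2\le0$. For small $x\ne0$ the triple $(x,0,0)$ has $\pi=0$, but $\ell_2(x,0)=-x^2<0$.

## 4. Nondegeneracy of order p

The example shows that further progress requires a tolerance. We now describe the obstruction that remains once a tolerance is allowed.

DEFINITION 4.1. Let the data be $C^p$, $p\ge1$, and let $\bar x\in\Omega$. A unit vector $u$ belongs to $D_p(\bar x)$ if there are a *proper* subset $A$ of $\bar I$, points $z^k\to\bar x$ with $t_k:=\|z^k-\bar x\|>0$, and vectors $u^k\in U(A)$ with $u^k\to u$, such that

$$\operatorname{dist}(g(z^k)|K(A))=o(t_k^p),\qquad\nabla\mathcal L(z^k,u^k)=o(t_k^{p-1}).\tag{4.1}$$

The point $\bar x$ is *nondegenerate of order $p$* if $D_p(\bar x)=\emptyset$.

By Taylor's theorem, $D_p(\bar x)$ depends only on the $p$-jet at $\bar x$. The sets $D_p(\bar x)$ decrease as $p$ grows. Each of their elements is a Fritz John multiplier lying in $U(A)$ for some $A\subsetneq\bar I$.

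THEOREM 4.1. *Let the data be $C^2$. A unit vector $u$ belongs to $D_2(\bar x)$ if and only if there are $A\subsetneq\bar I$, $d\ne0$, $w$, and $v$ such that $u,v\in U(A)$ and*

$$\begin{aligned}g'(\bar x)d&\in K(A),&\qquad g'(\bar x)w+g''(\bar x)[d,d]&\in K(A),\\ \nabla\mathcal L(\bar x,u)&=0,&\nabla^2\mathcal L(\bar x,u)d+\nabla\mathcal L(\bar x,v)&=0.\end{aligned}\tag{4.2}$$

*Proof.* Note that $\pm g(\bar x)\in K(A)$. Given a solution of (4.2), the points $\bar x+td+\frac12t^2w$ and the vectors $u+tv$ satisfy (4.1) with $p=2$ as $t\downarrow0$.

Conversely, assume (4.1). Write $z^k=\bar x+t_kd^k$ and pass to a subsequence with $d^k\to d$. Then $\|d\|=1$ and

$$g(z^k)-g(\bar x)=t_kg'(\bar x)d^k+\tfrac12t_k^2g''(\bar x)[d,d]+o(t_k^2),$$

$$\nabla\mathcal L(z^k,u^k)=\nabla\mathcal L(\bar x,u^k)+t_k\nabla^2\mathcal L(\bar x,u)d+o(t_k).$$

The leading terms give the left column of (4.2). Dividing the first identity by $t_k^2/2$ puts $g''(\bar x)[d,d]$ in the closure of $K(A)+\operatorname{range}g'(\bar x)$. Dividing the second by $t_k$ puts $-\nabla^2\mathcal L(\bar x,u)d$ in the closure of $\{\nabla\mathcal L(\bar x,v):v\in U(A)\}$. Both cones are polyhedral, hence closed, and the right column follows. □

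We compare this with the usual hypotheses. A direction $d$ is *critical* if $g'(\bar x)d\in K(\emptyset)$ and $\nabla f(\bar x)^Td\le0$. A Kuhn–Tucker multiplier $\lambda$ is *critical* [15] if there are a critical $d\ne0$ and an $\eta\in\mathbb R^m$ supported on $\bar I\cup E$ such that

$$\nabla^2\mathcal L(\bar x,\lambda)d+g'(\bar x)^T\eta=0,$$

with $\eta_j\ge0$ and $\eta_j\nabla g_j(\bar x)^Td=0$ whenever $j\in\bar I$ and $\lambda_j=0$.

PROPOSITION 4.1. *Let $\bar x$ be a Kuhn–Tucker point. In (2) and (3), let the data be $C^2$.*

(1) *The LI condition and strict complementarity imply $D_1(\bar x)=\emptyset$.*

(2) *Suppose that every critical $d\neq0$ satisfies $d^T\nabla^2\mathcal L(\bar x,\lambda)d>0$ for some Kuhn–Tucker multiplier $\lambda$. Then every $u\in D_2(\bar x)$ has $u_0=0$. If the MFCQ also holds, $D_2(\bar x)=\emptyset$.*

(3) *If $\lambda$ is a noncritical Kuhn–Tucker multiplier, then $\lambda/\|\lambda\|\notin D_2(\bar x)$.*

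(4) *If the data are analytic and $\bar x$ is an isolated Fritz John point, then $D_p(\bar x)=\emptyset$ for some $p$.*

*Remark.* Under the MFCQ, the hypothesis of (2) is equivalent to quadratic growth [4].

*Proof.* (1) Every Fritz John multiplier is positive on all of $\bar I$.

(2) Take a solution of (4.2) with $u_0>0$, and scale $(u,v)$ so that $u_0=1$. Every $\mu\in U(A)$ satisfies $d^T\nabla\mathcal L(\bar x,\mu)=\mu_0\nabla f(\bar x)^Td$. The choice $\mu=u$ gives $\nabla f(\bar x)^Td=0$, so $d$ is critical. The choice $\mu=v$ then gives $d^T\nabla^2\mathcal L(\bar x,u)d=0$. Put $c=g'(\bar x)w+g''(\bar x)[d,d]$. Every Kuhn–Tucker multiplier $\lambda$ now satisfies

$$d^T\nabla^2\mathcal L(\bar x,\lambda)d=d^T\nabla^2\mathcal L(\bar x,\lambda-u)d=\sum_{j\ge1}(\lambda_j-u_j)c_j=\sum_{j\ge1}\lambda_jc_j\le0,$$

contrary to the hypothesis.

(3) For a solution scaled as in (2), the direction $d$ and the numbers $\eta_j=v_j-v_0u_j$ show that $u$ is critical.

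(4) Let $\varphi(z)$ be the minimum of $\operatorname{dist}(g(z)|K(A))+\|\nabla\mathcal L(z,u)\|$ over $A\subset\bar I$ and unit vectors $u\in U(A)$. This function is continuous and subanalytic, and its zeros near $\bar x$ are Fritz John points. The Łojasiewicz inequality [1] gives $\varphi(z)\ge\|z-\bar x\|^N$ near $\bar x$ for some integer $N$. Take $p=N+1$. □

*Example.* Minimize $x_3+(x_1+x_2)x_4$ subject to

$$x_1x_2-x_3\le0,\qquad -x_1x_2-x_3\le0,\qquad -x_4\le0.$$

At $\bar x=0$ the MFCQ holds, and the Kuhn–Tucker multipliers are given by $u_1+u_2=1$, $u_3=0$. The points $(t,0,0,0)$ with $t\ge0$ are all Kuhn–Tucker points with value zero. Thus the LI condition, the PD condition, strict complementarity, quadratic growth, and isolatedness all fail. The multiplier with $u_1=u_2$ is critical.

Nevertheless $\bar x$ is nondegenerate of order two. Take a solution of (4.2) scaled so that $u_0=1$, and put $\theta=u_1-u_2$. Then

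$$d_3=0,\qquad d_4+\theta d_1=d_4+\theta d_2=0,\qquad d_1+d_2=v_3,\qquad v_3d_4=0.$$

If $A$ omits 1 or 2, then $\theta=\pm1$ and $v_3=-2\theta d_4$, so $d=0$. Otherwise $A=\{1,2\}$, so $v_3=0$. The condition involving $w$ then gives $d_1d_2=0$, and again $d=0$.

*Example.* Minimize $x_1$ subject to $x_2-x_1^3\le0$ and $-x_2\le0$. The solution $\bar x=0$ is not a Kuhn–Tucker point. Its Fritz John multipliers are the positive multiples of $(0,1,1)$, so it is nondegenerate of order one.

## 5. Identification with a tolerance

THEOREM 5.1. *Let the data be $C^p$, and consider an approach to $\bar x\in\Omega$. Let $u^i\in U(A^i)$ be unit vectors with $\|\nabla\mathcal L(x^i,u^i)\|\le\varepsilon_i\to0$ and with no cluster point in $D_p(\bar x)$. Put*

$$\sigma_i=\begin{cases}\delta_i+\|r^i\|,&p=1,\\ (\varepsilon_i+\delta_i)^{1/(p-1)}+\|r^i\|^{1/p},&p\ge2.\end{cases}$$

*Then there is a constant $\kappa$ such that, for each large $i$,*

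$$A^i=\bar I\qquad\text{or}\qquad\|y^i-\bar x\|\le\kappa\sigma_i.\tag{5.1}$$

*If $0\le\tau_i\to0$ and $\sigma_i=o(\tau_i)$, then $A^i_{\tau_i}=\bar I$ eventually.*

*Proof.* Suppose that no $\kappa$ works. Then along a subsequence $A^i$ is a fixed proper subset $A$ of $\bar I$, the $u^i$ converge, $t_i:=\|y^i-\bar x\|>0$, and $\sigma_i=o(t_i)$. Since $\ell(x^i,y^i)-r^i\in K(A)$,

$$\operatorname{dist}(g(y^i)|K(A))\le\|r^i\|+\|g(y^i)-\ell(x^i,y^i)\|.$$

If $p=1$, the right side is $O(\sigma_i)=o(t_i)$, and $\nabla\mathcal L(y^i,u^i)\to0$ by continuity.

If $p\ge2$, then $\|r^i\|=o(t_i^p)$ and $\varepsilon_i+\delta_i=o(t_i^{p-1})$. The right side is $\|r^i\|+O(\delta_i^2)=o(t_i^p)$, because $2p-2\ge p$. Moreover,

$$\|\nabla\mathcal L(y^i,u^i)\|\le\varepsilon_i+O(\delta_i)=o(t_i^{p-1}).$$

In both cases $\lim u^i\in D_p(\bar x)$. This contradiction proves (5.1).

When the second alternative in (5.1) holds, every $j\in\bar I$ satisfies

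$$r_j^i-\ell_j(x^i,y^i)=O(\|r^i\|+\delta_i+\|y^i-\bar x\|)=O(\sigma_i).$$

So under either alternative $\bar I\subset A^i_{\tau_i}$ eventually. Lemma 2.1 gives the reverse inclusion. □

COROLLARY 5.1.1. *Let the data be $C^p$ and let $\bar x$ be nondegenerate of order $p$. For every approach with $\pi_i\to0$, the conclusions of Theorem 5.1 hold with $\varepsilon_i=\pi_i$. In particular, $A^i_{\tau_i}=\bar I$ eventually for*

$$\tau_i=(\pi_i+\delta_i+\|r^i\|)^{1/(p+1)}.\tag{5.2}$$

*Proof.* Normalize the minimizers in (2.1), whose norms are at least one. For the last claim, eventually $\sigma_i\le2(\pi_i+\delta_i+\|r^i\|)^{1/p}$. □

*Remark.* For $p\ge2$ the exponents of $\varepsilon_i$ and $\|r^i\|$ are sharp. Take $x=y=t\downarrow0$ and the constraint $-x\le0$, whose slack is $t$. With $f=x^p$ and $r=0$ we have $\pi=pt^{p-1}$. With $f=0$, the further constraint $x^p=0$, and $r=(0,t^p)$, we have $\pi=0$. In both programs the origin is nondegenerate of order $p$.

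We next show that the hypothesis cannot be weakened by using a different rule. A *rule* assigns an index set to each finite list of admissible triples, and it may depend on the program in any way. It is *correct on $W$* if, for every $z\in W\cap\Omega$ and every approach to $z$ with $\pi_i\to0$, its value on the first $i$ triples is eventually $I(z)$.

THEOREM 5.2. *Let the data be $C^p$ and let $\bar x\in\Omega$. Let $\mathcal C$ be the class of $C^p$ programs with the same $p$-jet at $\bar x$. The following are equivalent.*

(a) *$\bar x$ is nondegenerate of order $p$.*

(b) *For every program in $\mathcal C$, the rule $A^i_{\tau_i}$ with tolerance (5.2) is correct on a neighborhood of $\bar x$.*

(c) *For every program in $\mathcal C$, some rule is correct on a neighborhood of $\bar x$.*

(d) *For every program in $\mathcal C$, all Kuhn–Tucker points in some neighborhood of $\bar x$ have active set $\bar I$.*

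*Proof.* (a) ⇒ (b). Since (a) depends only on the jet, it holds for every program in $\mathcal C$. Fix one. Every feasible $z\ne\bar x$ close enough to $\bar x$ has $I(z)\subset\bar I$, and has no Fritz John multiplier in any $U(A)$ with $A\subset I(z)$ and $A\ne\bar I$. Otherwise a sequence of such points, with a fixed $A$ and convergent unit multipliers, would make both left sides in (4.1) zero. Hence $D_p(z)=\emptyset$ for all feasible $z$ near $\bar x$, and Corollary 5.1.1 applies at each of them.

(b) ⇒ (c) is immediate.

(c) ⇒ (d). Let a rule be correct on a neighborhood $W$ of $\bar x$. Suppose that $W$ contains Kuhn–Tucker points $z^k\to\bar x$ with $I(z^k)\ne\bar I$. We build a sequence in stages. At stage $k$, append copies of $(z^k,0,z^k)$, at least one, until the rule returns $I(z^k)$. Each stage ends, since an endless stage would be an approach to $z^k$ with $\pi_i=0$. The whole sequence is an approach to $\bar x$ with $\pi_i=0$, and the rule differs from $\bar I$ infinitely often on it. This is a contradiction.

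(d) ⇒ (a). Suppose that $A$, $z^k$, and $u^k$ are as in Definition 4.1. Pass to a subsequence with $t_{k+1}\le t_k/4$, so that the balls of radius $t_k/2$ about the points $z^k$ are disjoint.

By (4.1) there are numbers $a_{jk}=o(t_k^p)$ such that $g_j(z^k)+a_{jk}$ is zero for $j\in A\cup E$ and negative for $j\in\bar I\setminus A$. Set $a_{jk}=0$ for all other $j$, including $j=0$. Put

$$v^k=u^k+(t_k^p,0,\dots,0),\qquad b_{jk}=-\frac{v_j^k}{\|v^k\|^2}\,\nabla\mathcal L(z^k,v^k)=o(t_k^{p-1}).$$

Let $\chi$ be smooth, equal to one near the origin, and supported in the open ball of radius $1/2$. For $j=0,\dots,m$ define

$$\tilde g_j(x)=g_j(x)+\sum_k\chi\Big(\frac{x-z^k}{t_k}\Big)\big(a_{jk}+b_{jk}^T(x-z^k)\big).$$

The added sum is smooth away from $\bar x$. On the $k$th ball we have $\|x-\bar x\|\ge t_k/2$, and the derivatives of the sum of order $l\le p$ are $o(t_k^{p-l})$. They are therefore $o(\|x-\bar x\|^{p-l})$ as $x\to\bar x$. So the sum is $C^p$ with zero $p$-jet at $\bar x$, and the new program lies in $\mathcal C$.

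For large $k$, the point $z^k$ is feasible for the new program and has active set $A$. Also $v^k\in U(A)$, $v_0^k>0$, and $\sum_jv_j^k\nabla\tilde g_j(z^k)=0$. Thus $z^k$ is a Kuhn–Tucker point, and (d) fails. □

## 6. Generic families

Burke's hypotheses hold for a generic single program [23], but they fail in a stable way as soon as one parameter varies [16]. We now find the order of nondegeneracy needed for any number of parameters.

Let $\mathcal P_p$ be the space of tuples $G=(G_0,\dots,G_m)$ of polynomials on $\mathbb R^n$ of degree at most $p$, each regarded as a program. Let $\mathcal B_p$ consist of those for which the origin is feasible and $D_p(0)\ne\emptyset$.

LEMMA 6.1. *The set $\mathcal B_p$ is semialgebraic and has codimension at least $n+p$ in $\mathcal P_p$.*

The proof is in Appendix A.

THEOREM 6.1. *Let $q\ge0$. There is a residual set of families $(f,g)\in C^\infty(\mathbb R^n\times\mathbb R^q,\mathbb R^{1+m})$, in the Whitney topology, with the following property. For every parameter $a\in\mathbb R^q$, every feasible point of the program $(f,g)(\cdot,a)$ is nondegenerate of order $q+1$. Hence the tolerance (5.2) with $p=q+1$ gives a rule that is correct on $\mathbb R^n$ for every member of the family.*

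*For $q\ge1$ and $n=m=s=1$, order $q$ fails at some feasible point of some member, for a nonempty open set of families.*

*Proof.* Let $p=q+1$. By Lemma 6.1, $\mathcal B_p$ is a finite union of submanifolds of codimension greater than $n+q$. So is its preimage in the space of $p$-jets of families, under the submersion that retains only the Taylor polynomial in $x$. By Thom's transversality theorem [13, Ch. II, Thm. 4.9], the families whose jet extensions are transverse to these submanifolds form a residual set. The domain has dimension $n+q$, so a transverse jet extension misses them. Corollary 5.1.1 gives the claim about the rule.

For the last assertion take

$$g_1=-x,\qquad f=x^{q+1}+\sum_{l=1}^qa_lx^l.$$

The equations $g_1=\partial_xf=\dots=\partial_x^qf=0$ have a nonsingular solution at $(x,a)=0$. Every nearby family therefore has a solution $(\bar x,\bar a)$ with $\partial_xg_1(\bar x,\bar a)\ne0$. There $\partial_xf(z,\bar a)=O(|z-\bar x|^q)$. Strictly feasible points $z^k\to\bar x$ satisfy (4.1) with $p=q$, $A=\emptyset$, and $u^k=(1,0)$. □

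## 7. Application to algorithms

We consider basic forms of the two methods of [5, §7], with any trust region constraint inactive. For symmetric matrices $H_i$ let

$$Q_i(y)=\nabla f(x^i)^T(y-x^i)+\tfrac12(y-x^i)^TH_i(y-x^i).$$

In the SQP method, $y^i$ is a stationary point of $Q_i$ on $L\Omega(x^i,0)$, and $r^i=0$. In Fletcher's QL method, $y^i$ is a stationary point of

$$Q_i(y)+\alpha_i\Big(\sum_{j=1}^s\ell_j(x^i,y)_++\sum_{j\in E}|\ell_j(x^i,y)|\Big),\qquad\alpha_i>0.$$

In that case we set $r_j^i=\ell_j(x^i,y^i)_+$ for $j\le s$ and $r^i_j=\ell_j(x^i,y^i)$ for $j\in E$. The $\alpha_i$ need not be bounded.

THEOREM 7.1. *Suppose that $x^i\to\bar x\in\Omega$, that $\delta_i\to0$, and that $\{H_i\}$ is bounded.*

(1) *If $\bar x$ is a Kuhn–Tucker point satisfying the PD condition, then the SQP method eventually has $I^+\subset A^i\subset\bar I$.*

(2) *If the data are $C^p$ and $\bar x$ is nondegenerate of order $p$, then both methods eventually have $A^i_{\tau_i}=\bar I$ for $\tau_i=(\delta_i+\|r^i\|)^{1/(p+1)}$. For the SQP method with $p\le2$, one may take $\tau_i=\delta_i^\theta$ for any $\theta\in(0,1)$.*

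*Proof.* In both methods $r^i\to0$, so the triples form an approach. Stationarity of $y^i$ gives $u\in U(A^i)$ with $u_0=1$ and $\nabla\mathcal L(x^i,u)=-H_i(y^i-x^i)$. By (2.1), $\pi_i=O(\delta_i)$. Now apply Lemma 2.1, Theorem 3.2, and Corollary 5.1.1. □

*Remark.* The primal-dual test of [11] is also covered. Let the data be $C^p$, let $x^i\to\bar x\in\Omega$, and let $\lambda^i\in U(\{1,\dots,s\})$ have $\lambda_0^i=1$. Suppose that

$$\eta_i:=\|\nabla\mathcal L(x^i,\lambda^i)\|+\|g_E(x^i)\|+\sum_{j=1}^s|\min\{\lambda_j^i,-g_j(x^i)\}|\to0,$$

and that $\lambda^i/\|\lambda^i\|$ has no cluster point in $D_p(\bar x)$.

Take $y^i=x^i$. Set $r_j^i=g_j(x^i)$ if $j\in E$ or $\lambda_j^i\ge-g_j(x^i)$. For the other $j\ge1$, set $r_j^i=0$ and replace $\lambda_j^i$ by zero. This changes $\lambda^i$ by $O(\eta_i)$. After normalizing, Theorem 5.1 applies with $\sigma_i=O(\eta_i^{1/p})$. Hence for $0<\theta<1/p$, eventually

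$$\{1\le j\le s:g_j(x^i)\ge-\eta_i^\theta\}=\bar I.$$

## Appendix A

This appendix proves Lemma 6.1. We use the Tarski–Seidenberg theorem and the following standard facts [2].

- A semialgebraic multifunction with nonempty values has a semialgebraic selection.
- A semialgebraic function of $t>0$ is monotone near zero.
- A finite union of semialgebraic sets with empty interior has empty interior and positive codimension.
- If all fibers of a semialgebraic map have dimension at most $k$, then the dimension of its domain exceeds that of its image by at most $k$.

We also use Puiseux's theorem with parameters [21]. Let $W$ be an open ball, and let $\psi$ be bounded and semialgebraic on $(0,1)\times W$. Then there are an open ball $W'\subset W$ and an integer $\nu\ge1$ such that $\psi(t^\nu,c)$ agrees, for small $t>0$ and $c\in W'$, with a function analytic near $\{0\}\times W'$.

Factor out the largest power of $t$ and pass to a smaller ball, again called $W'$. For small $t$, either $\psi\equiv0$ or

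$$\psi(t,c)=t^\alpha\Psi(t^{1/\nu},c),$$

where $\alpha\ge0$, $\Psi$ is analytic, and $\Psi(0,c)\ne0$. So for each fixed $c\in W'$, as $t\downarrow0$,

$$t\,\partial_t\psi=O(|\psi|),\qquad\nabla_c\psi=O(|\psi|).\tag{A.1}$$

If also $\psi(t,c)\to0$, then $\psi\equiv0$ or $\alpha>0$, and hence

$$\nabla_c\psi=O(|t\,\partial_t\psi|).\tag{A.2}$$

The set $\mathcal B_p$ is semialgebraic by the Tarski–Seidenberg theorem. Indeed, $D_p(0)\ne\emptyset$ says that, for some $A\subsetneq I(0)$ and every $\epsilon>0$, there are $z$ with $0<\|z\|<\epsilon$ and a unit vector $u\in U(A)$ for which the two residuals in (4.1) are at most $\epsilon\|z\|^p$ and $\epsilon\|z\|^{p-1}$.

LEMMA A.1. *Let $p\ge2$, and let $\mathcal F\subset\mathcal P_p$ be the affine space of tuples with prescribed terms of degree less than $p$. Then $\mathcal B_p\cap\mathcal F$ has empty interior in $\mathcal F$.*

*Proof.* Fix $A\subset\{1,\dots,s\}$ and a linear form $\xi$ among $\pm x_1,\dots,\pm x_n$. Put $S=\{0\}\cup A\cup E$. For $t>0$ let $\phi(t,G)$ be the minimum of

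$$t^{-p}\sum_{j\in A\cup E}|G_j(z)|+t^{1-p}\Big\|\sum_{j\in S}u_j\nabla G_j(z)\Big\|$$

over points $z$ with $\xi(z)=\|z\|_\infty=t$ and unit vectors $u\in U(A)$.

If $G\in\mathcal B_p$, then $\liminf_{t\downarrow0}\phi(t,G)=0$ for some pair $(A,\xi)$. By monotonicity the limit is zero. There are finitely many pairs. So it suffices to show that, for each pair, the semialgebraic set

$$\{G\in\mathcal F:\phi(t,G)\to0\text{ as }t\downarrow0\}$$

has empty interior.

Suppose that $G$ is an interior point. Note that $G_j(0)=0$ for $j\in A\cup E$. For $c$ in a small ball $W\subset\mathbb R^S$ about the origin, put $G_j^c=G_j+c_j\xi^p$ for $j\in S$, and leave the other components unchanged. Then $\phi(t,G^c)\to0$ for every $c\in W$. Select minimizers $z(t,c)$ and $u(t,c)$ semialgebraically, and put

$$F_j(t,c)=G^c_j(z(t,c))-G_j(0)\qquad(j\in S).$$

Apply Puiseux's theorem in turn to the components of $z$ and to the $F_j$, and fix $c$ in the resulting ball. As $t\downarrow0$ we have

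$$z=O(t),\qquad F_j=o(t^p)\ \ (j\in A\cup E),\qquad R:=\sum_{j\in S}u_j\nabla G_j^c(z)=o(t^{p-1}).$$

By (A.1), the vectors $t\,\partial_tz$ and $\partial_{c_k}z$ are $O(t)$. Likewise $t\,\partial_tF_j$ and $\partial_{c_k}F_j$ are $o(t^p)$ for $j\in A\cup E$. Since $\xi(z)=t$, the chain rule gives

$$\sum_{j\in S}u_j\,t\,\partial_tF_j=R^T(t\,\partial_tz)=o(t^p),\tag{A.3}$$

$$\sum_{j\in S}u_j\,\partial_{c_k}F_j=R^T\partial_{c_k}z+u_kt^p=u_kt^p+o(t^p)\qquad(k\in S).\tag{A.4}$$

From (A.3) we get $u_0\,t\,\partial_tF_0=o(t^p)$. Since $F_0\to0$, (A.2) yields $u_0\,\partial_{c_k}F_0=o(t^p)$. The left side of (A.4) is therefore $o(t^p)$, so $u_k\to0$ for every $k\in S$. This is impossible, because $u$ is a unit vector supported on $S$. □

*Proof of Lemma 6.1.* We use induction on $p$. Let $G\in\mathcal B_1$, take $A\subsetneq I(0)$ as in Definition 4.1, and put $k=|A\cup E|$. At least $k+1$ constant terms of $G$ vanish. In addition, the $k+1$ vectors $\nabla G_j(0)$ with $j\in\{0\}\cup A\cup E$ are linearly dependent. This is a condition of codimension $\max\{n-k,0\}$ on the linear terms. The two conditions involve different coefficients, and there are finitely many choices of index sets. Hence $\operatorname{codim}\mathcal B_1\ge n+1$.

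For $p\ge2$, truncation maps $\mathcal B_p$ into $\mathcal B_{p-1}$. By Lemma A.1, each fiber has positive codimension in the corresponding space $\mathcal F$. Therefore

$$\operatorname{codim}\mathcal B_p\ge\operatorname{codim}\mathcal B_{p-1}+1\ge n+p.\qquad\square$$

## References

[1] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS, 67 (1988), pp. 5–42.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. Bochnak and S. Łojasiewicz, *A converse of the Kuiper–Kuo theorem*, in Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, Berlin, 1971, pp. 254–261.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] J. V. Burke, *On the identification of active constraints II: The nonconvex case*, SIAM J. Numer. Anal., 27 (1990), pp. 1081–1102.

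[6] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[7] J. V. Burke and J. J. Moré, *Exposing constraints*, SIAM J. Optim., 4 (1994), pp. 573–595.

[8] S. Chen and W. Huang, *From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization*, arXiv:2607.12877, 2026.

[9] M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, arXiv:2602.10436, 2026.

[10] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, Math. Program., 147 (2014), pp. 467–498.

[11] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[12] H. Gfrerer and D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program., 158 (2016), pp. 35–75.

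[13] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York, 1973.

[14] W. L. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004), pp. 251–266.

[15] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[16] H. Th. Jongen, P. Jonker, and F. Twilt, *Critical sets in parametric optimization*, Math. Programming, 34 (1986), pp. 333–353.

[17] T.-C. Kuo, *Characterizations of v-sufficiency of jets*, Topology, 11 (1972), pp. 115–131.

[18] A. S. Lewis and S. J. Wright, *Identifying activity*, SIAM J. Optim., 21 (2011), pp. 597–614.

[19] A. S. Lewis and S. J. Wright, *A proximal method for composite minimization*, Math. Program., 158 (2016), pp. 501–546.

[20] C. Oberlin and S. J. Wright, *Active set identification in nonlinear programming*, SIAM J. Optim., 17 (2006), pp. 577–605.

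[21] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555–560.

[22] S. M. Robinson and R. R. Meyer, *Lower semicontinuity of multivalued linearization mappings*, SIAM J. Control, 11 (1973), pp. 525–533.

[23] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[24] R. Thom, *Local topological properties of differentiable mappings*, in Differential Analysis (Bombay Colloquium), Oxford University Press, London, 1964, pp. 191–202.
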